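# Gröbner fans of critical path ideals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxoid fan of a directed acyclic graph (DAG) classifies edge weights by their critical paths. Boege, Ferry, Hollering and Nowell compared it with the Gröbner fan of the ideal generated by differences of parallel paths, and found one obstruction to equality. We prove that, with initial forms taken in lowest weight, the two fans coincide if and only if no theta subgraph has exactly two cycles with a single source. We then construct DAGs on $n$ nodes whose maxoid polytope is a parallelotope, while every maximal cone of the maxoid fan contains $2^{2^{\Omega(n^2)}}$ Gröbner cones and every Gröbner basis has an element of degree $2^{2^{\Omega(n^2)}}$. Both bounds are optimal up to the constant in the top exponent.

## 1. Introduction

Max-linear Bayesian networks [7] describe how extreme events spread through a DAG $\mathcal G=(V,E)$ with edge weights $C\in\mathbb R^E$. A shock at a node $i$ reaches a node $j$ along a *critical path*, that is, a path of largest weight in the set $P(i,j)$ of directed paths from $i$ to $j$. The $C^*$-separation criterion of Améndola, Klüppelberg, Lauritzen and Tran [1] derives conditional independence statements from the critical paths. Boege, Ferry, Hollering and Nowell [3] call the resulting set of statements a *maxoid*.

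The weights with a given set of critical paths form a relatively open cone. The closures of these cones make up the *maxoid fan* $\mathcal F_{\mathcal G}$, which is the outer normal fan of the *maxoid polytope*
$$P_{\mathcal G}=\sum_{P(i,j)\neq\emptyset}\operatorname{conv}\{\chi_\pi:\pi\in P(i,j)\}$$
[3, Theorem 3.1]. Here $\chi_\pi$ is the incidence vector of $\pi$. To study this fan algebraically, the same authors introduce the *binomial critical path ideal*
$$J_{\mathcal G}=\langle\, x_\pi-x_{\pi'}:\pi,\pi'\in P(i,j),\ i\ne j\,\rangle\subseteq \Bbbk[x_e:e\in E],\qquad x_\pi=\prod_{e\in\pi}x_e,$$
where $\Bbbk$ is any field. Ideals generated by differences of parallel paths also occur in the theory of quiver moduli [5].

The Gröbner fan $\operatorname{GF}(J_{\mathcal G})$ refines the maxoid fan, and a certain DAG on four nodes forces the refinement to be strict [3, Lemma 3.5 and Theorem 3.7]. (We take initial forms in lowest weight; see Remark 2.3.) This leaves two questions: for which DAGs are the fans equal, and how far apart can they be?

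Our first result answers the former. A *bigon* is a cycle of the underlying undirected graph which consists of two directed paths with the same start and the same end. A *theta subgraph* consists of three internally disjoint paths, not necessarily directed, between two nodes. It contains three cycles.

**Theorem.** *The following are equivalent for every DAG $\mathcal G$.*

1. *The Gröbner fan of $J_{\mathcal G}$ equals the maxoid fan.*
2. *The binomials of the bigons form a universal Gröbner basis of $J_{\mathcal G}$.*
3. *No theta subgraph of $\mathcal G$ contains exactly two bigons.*

For $|V|=n$ the maxoid fan has at most $n^{n^2/2}$ maximal cones, since each is determined by the first edges of its critical paths. Our main result shows that the Gröbner fan can be larger by a full level of exponentiation, even when the maxoid fan is as simple as possible.

**Theorem.** *There is a constant $c>0$ such that for all sufficiently large $n$ some DAG $\mathcal G$ on $n$ nodes has the following properties over every field.*

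1. *Every directed path has at most two edges, and $P_{\mathcal G}$ is a parallelotope.*
2. *Every maximal cone of $\mathcal F_{\mathcal G}$ contains at least $2^{2^{cn^2}}$ maximal cones of $\operatorname{GF}(J_{\mathcal G})$.*
3. *Every Gröbner basis of $J_{\mathcal G}$, for every term order, has an element of degree at least $2^{2^{cn^2}}$.*

*Conversely, for every DAG on $n$ nodes, the number of maximal Gröbner cones and the degrees in all reduced Gröbner bases are at most $2^{2^{O(n^2)}}$.*

Thus no choice of term order, and no restriction to one maximal cone of the maxoid fan, makes the Gröbner approach feasible in general.

Doubly exponential degree bounds for binomial ideals originate with Mayr and Meyer [11], whose counter we use. They were carried over to Gröbner bases by Huynh [9], to syzygies by Bayer and Stillman [2], and to quadrics by Koh [10]. In those constructions the generators are chosen freely. In $J_{\mathcal G}$, every pair of parallel paths imposes a relation, and a dense DAG tends to have many unwanted pairs. A sparse encoding avoids them but yields only $2^{2^{\Omega(n)}}$. To reach the exponent $n^2$, we store the counter on the edges of a complete bipartite graph and address its entries by row and column.

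Section 2 describes the Gröbner fan through equivalence classes of monomials and gives the upper bounds. Section 3 proves the first theorem. In Section 4 we encode binomial relations by DAGs with three layers, and in Section 5 we deduce the lower bounds. The results of Mayr–Meyer and Dubé that we need are stated in Appendix A.

## 2. The Polyhedral Geometry of Path Relations

**Definition 2.1.** A *system* is a finite list of relations $a\rightleftharpoons b$ between monomials. A *move* replaces a monomial $wa$ by $wb$ (forward) or $wb$ by $wa$ (backward). A *walk* is a sequence of consecutive moves. Two monomials are *equivalent* if a walk joins them, and the equivalence classes are called *classes*.

The ideal generated by the binomials $a-b$ is spanned by the differences of equivalent monomials. For any term order, its initial ideal is therefore spanned by the monomials which are not least in their class.

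The system of a DAG has one relation $x_\pi\rightleftharpoons x_{\pi'}$ for each bigon with sides $\pi,\pi'$. Its ideal is $J_{\mathcal G}$. Indeed, two paths in $P(i,j)$ visit their common nodes in the same order, so one can be turned into the other one bigon at a time. In particular, $\{x_\pi:\pi\in P(i,j)\}$ is a class whenever it is nonempty.

We identify monomials with their exponent vectors. The difference of two equivalent monomials is then a circulation on $\mathcal G$. If the nodes are numbered topologically, $J_{\mathcal G}$ is homogeneous for the positive grading $\deg x_{ij}=j-i$. Hence all classes are finite. It also follows that the Gröbner fan is a finite complete fan, whose maximal cones correspond to the initial ideals for term orders [12, Chapters 1–2].

For $C\in\mathbb R^E$ put $\omega_C(x^u)=\sum_e c_eu_e$, and let $\operatorname{in}_C(f)$ be the sum of the terms of $f$ of lowest weight. For a class $K$, let $K^C$ be the set of its monomials of largest weight. The next lemma is the analogue of a description of toric Gröbner fans by Sturmfels and Thomas [13].

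**Lemma 2.2.** *The fan $\operatorname{GF}(J_{\mathcal G})$ is the common refinement of the outer normal fans of the polytopes $\operatorname{conv}K$, where $K$ runs over all classes. In particular, it refines $\mathcal F_{\mathcal G}$. If $K^C\cap K^{C'}=\emptyset$ for some class $K$, then no Gröbner cone contains both $C$ and $C'$.*

*Proof.* The ideal is the direct sum of the spaces $J_K$ of linear combinations of $K$ with coefficient sum zero. The initial forms of $J_K$ span the same space as the monomials in $K\setminus K^C$ together with the differences of monomials in $K^C$. So $\operatorname{in}_C(J_{\mathcal G})$ determines the family $(K^C)_K$ and is determined by it. This proves the first claim, and the classes of path monomials give the second.

A monomial which is heaviest in $K$ on the relative interior of a Gröbner cone is heaviest on the whole cone, by continuity. This proves the last claim. ∎

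**Remark 2.3.** The appendix of [3] takes initial forms in highest weight, which replaces the Gröbner fan by its negative. The sign matters for the refinement: for three internally disjoint parallel paths, the highest-weight initial ideal records the lightest path. It has no effect on the total number of Gröbner cones or on the degrees of Gröbner bases.

**Proposition 2.4.** *For a DAG on $n$ nodes, the degrees in all reduced Gröbner bases of $J_{\mathcal G}$ and the number of maximal Gröbner cones are at most $2^{2^{|E|+O(\log n)}}$.*

*Proof.* By Theorem A.2, the degrees are at most $D=2(n^2/2+n)^{2^{|E|-1}}$. Reduced Gröbner bases consist of binomials $x^u-x^v$. Their union therefore defines at most $H=(2D+1)^{|E|}$ hyperplanes $(u-v)^\perp$. The initial ideal is constant on each region of this arrangement, and there are at most $(H+1)^{|E|}$ regions. ∎

## 3. Equality of the Two Fans

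In this section, paths and cycles need not be directed unless we say so. For a path $R$ traversed from $s$ to $t$, let $R^+$ and $R^-$ be the incidence vectors of its forward and backward edges. Put $\chi_R=R^+-R^-$.

**Example 3.1.** Let $\mathcal G$ have the edges $13,14,23,24,35,45$. It is a theta graph with branch nodes $3$ and $4$. The two cycles through $5$ are bigons, while the third cycle has two sources. The class
$$\{\,x_{13}x_{23}x_{35},\quad x_{14}x_{23}x_{45},\quad x_{13}x_{24}x_{45}\,\}$$
spans a triangle. One of its edges gives a Gröbner wall in the hyperplane $c_{14}+c_{23}=c_{13}+c_{24}$, which contains no wall of the maxoid fan.

Moreover, $x_{45}(x_{14}x_{23}-x_{13}x_{24})\in J_{\mathcal G}$, although no move applies to $x_{14}x_{23}$. So $J_{\mathcal G}$ need not be saturated with respect to the variables.

The four-node obstruction in [3] is also a theta graph with exactly two bigons. Every such subgraph has the same effect.

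**Lemma 3.2.** *If some theta subgraph of $\mathcal G$ contains exactly two bigons, then $\operatorname{GF}(J_{\mathcal G})\neq\mathcal F_{\mathcal G}$.*

*Proof.* Let the subgraph consist of paths $P,Q,R$ from $s$ to $t$, where $P\cup R$ and $Q\cup R$ are the bigons. After exchanging $s$ and $t$ if necessary, we have $R^+\ne0$. Moves along the two bigons take $R^++P^-+Q^-$ to
$$u_P=R^-+P^++Q^-\qquad\text{and}\qquad u_Q=R^-+P^-+Q^+.$$
Let $K$ be their class. Consider the face of $\operatorname{conv}K$ on which the coordinates outside $P\cup Q\cup R$ and those of the forward edges of $R$ vanish. It contains $u_P$ and $u_Q$. The only cycle on the remaining edges is $P\cup Q$, so this face is an edge with direction $\chi_P-\chi_Q$. By Lemma 2.2, some Gröbner wall is orthogonal to this vector.

At each point of a wall of $\mathcal F_{\mathcal G}$, some pair of nodes has two critical paths. Hence the two sides of some bigon have equal weight. There are finitely many bigons, so the whole wall is orthogonal to the signed incidence vector of one of them. Since $P\cup Q$ is not a bigon, the fans differ. ∎

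For the converse, call a subgraph *uniform* if it is 2-connected and all its cycles are bigons. DAGs in which every cycle is a bigon were studied under the name CS4 by Buhler, Agrawal, Li and Chamberlain [4]. The hypothesis of the next lemma says that the bigons form a linear class of cycles in the sense of Zaslavsky [14]. The rerouting in the second step of the proof is standard in that theory.

**Lemma 3.3.** *Suppose that no theta subgraph of $\mathcal G$ contains exactly two bigons. Then the maximal uniform subgraphs are pairwise edge-disjoint, and every bigon lies in one of them.*

*Proof.* A bigon is itself uniform, which gives the second claim. Any two edges of a 2-connected graph lie on a common cycle. So for the first claim it suffices to show that a bigon $B$ which shares an edge with a maximal uniform subgraph $H$ is contained in $H$.

Suppose not. Cutting $B$ at the nodes of $H$ divides its edges outside $H$ into *ears*: paths with two distinct ends in $H$ and no edge or interior node in $H$. Note that $H$ has only one source, since two sources would lie on a common cycle. Likewise it has only one sink. Any two nodes of $H$ thus have a common ancestor and a common descendant in $H$, where a node counts as its own ancestor and descendant.

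*Step 1: some ear $P$ forms a bigon with a path in $H$.* An ear can change direction only at the source or the sink of $B$. There are three cases.

- Some ear is directed, say from $s$ to $t$. Let $r$ be the topologically last common ancestor of $s$ and $t$ in $H$. Directed paths in $H$ from $r$ to $s$ and from $r$ to $t$ meet only in $r$, and $r\ne t$ by acyclicity. They form a bigon with the ear.
- Some ear changes direction exactly once. If it does so at the source of $B$, join its two ends by directed paths in $H$ to their topologically first common descendant. This gives a bigon. The case of the sink is dual.
- Every ear changes direction twice. Then there is only one ear, and $B$ is the required bigon.

*Step 2: $P$ forms a bigon with every path $R'$ in $H$ between its ends $s,t$.* Among the paths $R$ in $H$ from $s$ to $t$ for which $P\cup R$ is a bigon, choose one sharing a longest initial segment with $R'$. Suppose $R\neq R'$. Let $R'$ first leave $R$ at $y$ and next meet it at $y'$. Then $y'$ comes after $y$ on $R$. Replacing $R[y,y']$ by $R'[y,y']$ gives a path $R''$.

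The theta subgraph $P\cup R\cup R'[y,y']$ has as its cycles $P\cup R$, a cycle of $H$, and $P\cup R''$. The first two are bigons, hence so is the third. This contradicts the choice of $R$.

Thus $H\cup P$ is uniform, contrary to the maximality of $H$. ∎

**Theorem 3.4.** *The following are equivalent for every DAG $\mathcal G$.*

1. $\operatorname{GF}(J_{\mathcal G})=\mathcal F_{\mathcal G}$.
2. *The binomials of the bigons form a universal Gröbner basis of $J_{\mathcal G}$.*
3. *No theta subgraph of $\mathcal G$ contains exactly two bigons.*

*Proof.* "(1) ⇒ (3)": This is Lemma 3.2.

"(3) ⇒ (2)": Fix a term order, and let $x^v<x^u$ be equivalent. The vector $v-u$ is a sum of signed bigons. By Lemma 3.3, it is a sum of integer circulations on edge-disjoint uniform subgraphs. Decompose each of these into cycles whose signs agree with those of the circulation. This gives
$$v-u=\sum_r(\chi_{\pi'_r}-\chi_{\pi_r}),$$
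where $\pi_r,\pi_r'$ are the sides of a bigon and $v-u$ is negative on every edge of $\pi_r$. In particular, $x_{\pi_r}$ divides $x^u$. Since $x^u\prod_r x_{\pi'_r}=x^v\prod_r x_{\pi_r}$, we have $x_{\pi'_r}<x_{\pi_r}$ for some $r$. So $x^u$ is divisible by the leading term of a bigon binomial.

"(2) ⇒ (1)": Take $C$ in the interior of a maximal Gröbner cone, with no two parallel paths of equal weight. By (2), $\operatorname{in}_C(J_{\mathcal G})$ is generated by the lighter sides of the bigons, and these are non-critical paths. Conversely, it contains the monomial of every non-critical path. Hence
$$\operatorname{in}_C(J_{\mathcal G})=\langle x_\pi:\pi\text{ is not critical}\rangle.$$
Each maximal cone of $\mathcal F_{\mathcal G}$ therefore contains just one maximal Gröbner cone. ∎

**Remark 3.5.** The classes of the saturation $J_{\mathcal G}:(\prod_e x_e)^\infty$ are the intersections of $\mathbb N^E$ with the cosets of the lattice spanned by the bigons. The proofs above apply to these classes as well. Thus $J_{\mathcal G}$ is saturated when (3) holds, and saturating does not recover the maxoid fan when (3) fails. The lower bounds below concern $J_{\mathcal G}$ itself, as defined in [3].

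## 4. Binomial Relations on Three Layers

A DAG has *three layers* if $V=V_0\sqcup V_1\sqcup V_2$ and each edge is either *upper*, from $V_0$ to $V_1$, or *lower*, from $V_1$ to $V_2$. Every bigon is then a *diamond*, with two edges on each side. We order the sides $\pi,\pi'$ of each diamond $B$ and put
$$\theta_B(C)=\omega_C(x_{\pi'})-\omega_C(x_\pi).$$

We will encode a system using a bounded number of nodes per relation. One family of relations can be encoded much more cheaply.

**Definition 4.1.** An *array system* with row set $A$ and column set $U$ is a system consisting of the *array relations*
$$z_{au}\,r_u\rightleftharpoons h_a\,r'_u\qquad(a\in A,\ u\in U)\tag{4.1}$$
and further *control relations* in which no $z_{au}$ occurs. Its *size* is the number of control relations plus the number of variables other than the $z_{au}$.

Call a walk *balanced* if it uses each relation equally often in both directions.

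**Proposition 4.2.** *Let $\mathcal R$ be an array system of size $s$ whose control relations have degree at most $d$, where $d\geq 1$. There are a three-layer DAG $\mathcal G$ with $O_d(s)$ nodes and a multiplicative map $\varphi$ from the monomials of $\mathcal G$ to those of $\mathcal R$, with $\deg\varphi(x_e)\le d$ for all $e$, such that the following hold.*

1. *The linear forms $\theta_B$ of all diamonds are linearly independent.*
2. *Each relation $\rho$ has its own diamond $B_\rho$, whose sides are mapped by $\varphi$ to the sides of $\rho$. The two sides of every other diamond have the same image.*
3. *Every walk in $\mathcal R$ has a lift, that is, a walk in the system of $\mathcal G$ whose moves along the diamonds $B_\rho$ are mapped, in order, to the given moves. Every balanced closed walk has a closed lift.*

*Proof.* We label each edge $e$ with the monomial $\varphi(x_e)$. Edges with label $1$ are *blank*. Let $W$ consist of the variables other than the $z_{au}$ and all nonconstant divisors of sides of control relations. Then $|W|=O_d(s)$. Start with the node-disjoint union of the following graphs.

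- For each $w\in W$, an upper edge $e_w$ with label $w$, called the *home* of $w$.
- For each control relation $\rho\colon m\rightleftharpoons m'$, a diamond $B_\rho$ whose sides carry the labels $(m,1)$ and $(m',1)$.
- For each $w\in W$ of degree at least two, a diamond whose sides carry the labels $(w,1)$ and $(w',w'')$. Here $w=w'w''$ is one fixed factorization with $w',w''\in W$.
- The *array*, with nodes $a\in A$ in $V_0$, nodes $u\in U$ and $*$ in $V_1$, and nodes $u'$ for $u\in U$ in $V_2$. Its edges and labels are
$$a\xrightarrow{z_{au}}u\xrightarrow{r_u}u',\qquad a\xrightarrow{h_a}*\xrightarrow{r'_u}u'.$$
The diamonds of the array give exactly the relations (4.1). The edge $a\to u$ is the home of $z_{au}$.

Next, join each edge $e\neq e_w$ of this union with a label $w\in W$ to $e_w$ by a separate *ladder*. A ladder has *rungs* $e=f_0,f_1,\dots,f_k=e_w$ which are alternately upper and lower. We choose $k\in\{4,5\}$ to have the required parity. The rungs $f_1,\dots,f_{k-1}$ have new nodes, called *inner* nodes, and carry the label $w$. Two consecutive rungs, an upper one $i\to j$ and a lower one $j'\to l$, are completed to a diamond by the blank edges $i\to j'$ and $j\to l$.

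There are $O_d(s)$ ladders, because none is attached to an edge labelled $z_{au}$. So the resulting DAG has $O_d(s)$ nodes.

We check that there are no further diamonds. Suppose a 4-cycle contains an inner node of a ladder and an edge outside that ladder. Then it contains a path of length at most three, with inner nodes as its interior, between two distinct nodes of $f_0\cup f_k$. Since $k\ge4$, both ends belong to the same rung, and the path has length three. The fourth edge of the cycle is then that rung, a contradiction. Hence each diamond lies in a ladder or in the original disjoint union. This proves (2).

Each ladder diamond has a blank edge which lies in no other diamond. It therefore takes part in no linear dependence. Each remaining diamond has an edge in no other remaining diamond; in the array this is the edge labelled $z_{au}$. This proves (1).

For (3), let $\iota$ be the multiplicative map sending each variable of $\mathcal R$ to the variable of its home. Suppose enough blank factors are present. The moves of a ladder carry a factor from one end rung to the other and change only blank factors otherwise. Together with the factorization diamonds, they convert $\iota(w)$ into $x_{e_w}$ and back, for every $w\in W$.

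Thus, for each relation $\rho\colon m\rightleftharpoons m'$, we can bring the factors of $\iota(m)$ to $B_\rho$, move along $B_\rho$, and bring the resulting factors home. This gives a walk
$$\gamma_\rho\colon\quad \iota(m)\,b_\rho\ \leadsto\ \iota(m')\,b'_\rho,$$
where $b_\rho,b'_\rho$ are monomials in blank edges. It uses $B_\rho$ once and uses no diamond of another relation.

Given a walk in $\mathcal R$ starting at $m_0$, start at $\iota(m_0)b$, where $b$ is a high power of the product of all blank variables. Concatenating multiples of the walks $\gamma_\rho$ and their reverses gives a lift. Its blank part changes by the factor $\prod_\rho(b'_\rho/b_\rho)^{n_\rho}$, where $n_\rho$ is the net number of uses of $\rho$. For a balanced walk this factor is $1$. ∎

By (1), no three paths are parallel, and $P_{\mathcal G}$ is a translate of a sum of linearly independent segments. It is therefore a parallelotope, and the maximal cones of $\mathcal F_{\mathcal G}$ are
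$$\{C:\ \epsilon_B\theta_B(C)\ge0\text{ for all }B\},\qquad \epsilon_B\in\{+,-\}.\tag{4.2}$$
By (2), $\varphi$ maps every class of $\mathcal G$ into a class of $\mathcal R$.

**Remark 4.3.** With an empty array, the proposition shows that every ideal generated by differences of monomials is the image of some $J_{\mathcal G}$ under a surjective monomial map.

## 5. Doubly Exponential Refinements of the Maxoid Fan

We first fit about $p^2$ levels of the Mayr–Meyer system into an array system of size $O(p)$. The *$(S,F,Z)$-part* of a monomial is obtained by setting all variables other than $S,F,Z$ to $1$.

**Lemma 5.1.** *Let $p\ge3$, $L=p(p+1)-1$ and $N=2^{2^L}$. There is an array system of size $O(p)$ with control relations of degree at most three, three variables $S,F,Z$ not occurring in its array relations, and a monomial $\mu$ free of $S,F,Z$, such that:*

1. *$S\mu$ is equivalent to $FZ^N\mu$.*
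2. *If a monomial equivalent to $S\mu$ is divisible by $S$ or $F$, then its $(S,F,Z)$-part is $S$ or $FZ^N$.*

*Proof.* *Step 1: a periodic system.* Take the system of Theorem A.1 with levels $0,\dots,L$. Write $S,F,Z$ for the variables $s,f,b_1$ of level $L$. Put $q=p+1$ and identify the set of levels with $\mathbb Z_{pq}\cong\mathbb Z_p\times\mathbb Z_q$.

Let $\Sigma$ consist of the fourteen variable names of a level and three *markers* $\tau_0,\tau_1,\tau_2$. We use variables $\sigma_\ell$ for all $\sigma\in\Sigma$ and $\ell\in\mathbb Z_{pq}$, and keep $S,F,Z$ as three separate variables. A *local symbol* is a pair $\xi=(\sigma,\delta)\in\Sigma\times\{0,1\}$. Put $\xi(\ell)=\sigma_{\ell-\delta}$, and extend this notation multiplicatively to monomials in local symbols.

Write the relations of the bottom level, of an intermediate level and of the top level in local symbols. In the top level, retain $S,F,Z$. Multiply both sides of the relations in these three groups by $(\tau_0,0)$, $(\tau_1,0)$ and $(\tau_2,0)$, respectively. This gives 24 *patterns*
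$$wv\rightleftharpoons w'v',$$
where $w,w'$ are local monomials of degree at most six and $v,v'\in\{1,S,F,Z\}$.

Let $\mathcal R^\circ$ have the relations $w(\ell)v\rightleftharpoons w'(\ell)v'$ for all patterns and all $\ell$. Let $\mu^\circ$ be the product of the top-level variable $c_1$, the marker $\tau_0$ at level $0$, the marker $\tau_1$ at each level $1,\dots,L-1$, and the marker $\tau_2$ at level $L$. No move changes a marker. On the class of $S\mu^\circ$, the available moves are therefore exactly the original Mayr–Meyer moves. By Theorem A.1, (1) and (2) hold for $\mathcal R^\circ$ and $\mu^\circ$.

*Step 2: the array system.* Use the rows $\Sigma\times\mathbb Z_p$, the columns $\mathbb Z_q$, and the array relations
$$\sigma_{(a,u)}\,r_u\rightleftharpoons h_{\sigma,a}\,r'_u.\tag{5.1}$$
Introduce address variables $\alpha_a$ for $a\in\mathbb Z_p$ and $\beta_u$ for $u\in\mathbb Z_q$. Introduce a variable $[w]$ for each local monomial $w$ of degree at most six. For $\deg w\le5$ and $\xi=(\sigma,\delta)$, introduce variables $[w,\xi]_1$ and $[w,\xi]_2$. The control relations are
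$$[1]\,\alpha_a\rightleftharpoons[1]\,\alpha_{a+1},\qquad [1]\,\beta_u\rightleftharpoons[1]\,\beta_{u+1},\tag{5.2}$$
$$[w]\,\beta_u\rightleftharpoons[w,\xi]_1\,\beta_u\,r_{u-\delta},\tag{5.3}$$
$$[w,\xi]_1\,\alpha_a\,h_{\sigma,a-\delta}\rightleftharpoons[w,\xi]_2\,\alpha_a,\tag{5.4}$$
$$[w,\xi]_2\,\beta_u\,r'_{u-\delta}\rightleftharpoons[w\xi]\,\beta_u,\tag{5.5}$$
$$[w]\,v\rightleftharpoons[w']\,v'\qquad\text{for each pattern}.\tag{5.6}$$
The number of bracket variables is an absolute constant, and no control relation depends on both $a$ and $u$. So the size is $O(p)$. Put $\mu=\mu^\circ\alpha_0\beta_0[1]$.

At the address $\ell=(a,u)$, the moves (5.3), (5.1), (5.4), (5.5) remove a factor $\xi(\ell)$ and replace $[w]$ by $[w\xi]$. To perform a move of $\mathcal R^\circ$, choose its address by (5.2), load one side in this way, apply (5.6), unload the other side, and reset the address. This proves (1).

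*Step 3: the reachable monomials.* Consider the monomials $m\,\alpha_a\beta_u\,\lambda$, where $m$ is a monomial of $\mathcal R^\circ$ and $\lambda$ has one of the four forms below. With $\ell=(a,u)$ and $\xi=(\sigma,\delta)$, assign to each of them a monomial of $\mathcal R^\circ$ as its *value*.

| Type | $\lambda$ | Value |
|---|---|---|
| I | $[w]$ | $m\,w(\ell)$ |
| II | $[w,\xi]_1\,r_{u-\delta}$ | $m\,w(\ell)$ |
| III | $[w,\xi]_1\,r'_{u-\delta}\,h_{\sigma',a'}$, for any $\sigma',a'$ | $m\,w(\ell)\,\sigma'_{(a',u-\delta)}$ |
| IV | $[w,\xi]_2\,r'_{u-\delta}$ | $m\,w(\ell)\,\xi(\ell)$ |

The following are all the moves that apply to these monomials.

- Relation (5.2) acts within type I, when $w=1$.
- Relation (5.3) passes between types I and II.
- Relation (5.1) passes between types II and III.
- Relation (5.4) passes between types III and IV, with $(\sigma',a')=(\sigma,a-\delta)$.
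- Relation (5.5) passes between types IV and I.
- Relation (5.6) acts within type I.

The first five preserve the value, and the last changes it by a move of $\mathcal R^\circ$. So every monomial equivalent to $S\mu$ has one of these types, and its value is equivalent to $S\mu^\circ$. A monomial and its value have the same $(S,F,Z)$-part. This proves (2). ∎

We now add two groups of control relations, in which all variables except $S,F,Z$ are new. The first group produces many Gröbner cones. For $i\in\{1,2\}$ and $\epsilon\in\{+,-\}$, it consists of
$$v_i^+\rightleftharpoons v_i^-g_i,\tag{5.7}$$
$$\nu_1^\epsilon\,v_1^{-\epsilon}\rightleftharpoons\nu_1^\epsilon\,S,\qquad \nu_2^\epsilon\,y\,Z\rightleftharpoons\nu_2^\epsilon\,v_2^\epsilon.\tag{5.8}$$
The signs in superscripts are indices. The second group forces large degrees:
$$\nu_0S\rightleftharpoons\kappa S',\qquad \nu_0F\rightleftharpoons\kappa F',\tag{5.9}$$
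$$\kappa\,o\rightleftharpoons\kappa\,o'.\tag{5.10}$$
Call the enlarged array system $\mathcal R_p$. Let $\mathcal G_p$ and $\varphi$ be given by Proposition 4.2 with $d=3$.

Let $\psi$ be the substitution
$$v_1^\pm,\,S'\mapsto S,\qquad F'\mapsto F,\qquad v_2^\pm\mapsto Z,$$
which sends all other new variables to $1$ and fixes the old ones. It turns (5.7)–(5.10) into identities. Hence it maps each class of $\mathcal R_p$ into a class of the system in Lemma 5.1.

**Proposition 5.2.** *Every maximal cone of $\mathcal F_{\mathcal G_p}$ contains at least $N+1$ maximal Gröbner cones.*

*Proof.* Fix signs $\epsilon_1,\epsilon_2$, which we also read as $\pm1$. For $1\le k\le N$, let $K_k$ be the class of
$$m_k=\nu_1^{\epsilon_1}\nu_2^{\epsilon_2}\,v_1^{\epsilon_1}\,y^k\,g_1\,g_2^k\,\mu.$$
In this class, (5.9) and (5.10) never apply, and (5.8) applies only with the chosen signs. Define functions on $K_k$ by
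$$t_1=\epsilon_1(\deg_{g_1}-1),\qquad t_2=\epsilon_2(\deg_{g_2}-k).$$
The following identities hold at $m_k$ and are preserved by every available move:
$$t_1=1-\deg_{v_1^{\epsilon_1}},\qquad t_2=\deg_{v_2^{-\epsilon_2}},\qquad \deg_y+\deg_{v_2^+}+\deg_{v_2^-}=k.$$

If $v_1^{\epsilon_1}$ divides $m\in K_k$, then $\psi(m)$ is equivalent to $S\mu$ and divisible by $S$. By Lemma 5.1(2), its $(S,F,Z)$-part is $S$. So $v_1^{\epsilon_1}$ occurs exactly once in $m$, and neither of $v_2^\pm$ occurs. It follows that
$$(t_1,t_2)\in\{(0,0)\}\cup\{(1,0),(1,1),\dots,(1,k)\}\quad\text{on }K_k.\tag{5.11}$$

The monomial $m_k$ gives $(0,0)$. To reach $(1,k)$, first turn $v_1^{\epsilon_1}$ into $S$ by (5.7) and (5.8). Then pass from $S\mu$ to $FZ^N\mu$. Finally, turn $k$ factors $yZ$ into $v_2^{-\epsilon_2}$ by (5.8) and (5.7). The factor $g_1g_2^k$ supplies the backward moves of (5.7) when a sign is negative.

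Lift this walk to $\mathcal G_p$, and let $\widehat K_k$ be the class containing the lift. Then $\varphi(\widehat K_k)\subseteq K_k$, and both $(0,0)$ and $(1,k)$ are attained on $\varphi(\widehat K_k)$.

For $1\le j\le N+1$, let $C_j$ give the edge $e$ the weight
$$-\epsilon_1\left(j-\tfrac12\right)\deg_{g_1}\varphi(x_e)+\epsilon_2\deg_{g_2}\varphi(x_e).$$
On $\widehat K_k$, the function $\omega_{C_j}$ equals $\bigl(t_2-(j-\frac12)t_1\bigr)\circ\varphi$ up to a constant. By (5.11), all its maximizers have $t_1=1$ if $j\le k$, and all have $t_1=0$ if $j>k$. For $j<j'$, apply Lemma 2.2 to $\widehat K_j$. It shows that no Gröbner cone contains both $C_j$ and $C_{j'}$.

The variables $g_1,g_2$ occur only in the two relations (5.7). Let $B_1,B_2$ be their diamonds. By Proposition 4.2(2),
$$\theta_{B_1}(C_j)=-\epsilon_1\left(j-\tfrac12\right),\qquad\theta_{B_2}(C_j)=\epsilon_2,\qquad\theta_B(C_j)=0\ \text{ for all other }B.$$
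Given a maximal cone (4.2), we can thus choose $\epsilon_1,\epsilon_2$ so that it contains every $C_j$. This cone is a union of maximal Gröbner cones, each of which contains at most one $C_j$. ∎

The degree bound rests on the fact that a Gröbner basis controls all closed walks. The next lemma is a combinatorial form of Schreyer's theorem on syzygies [8, Theorem 15.10]. A function $\eta$ on the walks in a class is *additive* if it is a sum of real contributions from the individual moves, and reversing a move negates its contribution.

**Lemma 5.3.** *Let $\mathcal G$ have three layers. Suppose that for some term order the initial ideal of $J_{\mathcal G}$ is generated in degrees at most $D$, where $D\ge1$. Call a walk short if it is a monomial multiple of a walk through monomials of degree at most $2D$. If an additive function $\eta$ on a class $K$ vanishes on all short closed walks, then it vanishes on all closed walks.*

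*Proof.* All moves preserve the ordinary degree. Write $m^*$ for the least monomial equivalent to $m$. For each minimal generator $a$ of the initial ideal, fix a walk from $a$ to $a^*$. Call its monomial multiples *reduction steps*. Every maximal sequence of reduction steps from $m$ ends at $m^*$.

We claim that for $m\in K$ all these sequences have the same $\eta$-value $h(m)$. We use induction along the term order. Consider two possible first steps, given by generators $a$ and $b$, and put $l=\operatorname{lcm}(a,b)$. Extend the corresponding two steps from $l$ to maximal sequences, both ending at $l^*$, and multiply them by $m/l$. Since $\deg l\le2D$, the resulting sequences together form a short closed walk. They therefore have equal $\eta$-values.

Continue both in the same way to $m^*$. By induction, the value of a maximal sequence from $m$ depends only on its first step. This proves the claim.

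Now let $wa\to wb$ be a move in $K$, where $a,b$ are the sides of a diamond. Reducing $a$ and $b$ to $a^*=b^*$ and multiplying by $w$ completes this move to a short closed walk. So the move contributes $h(wa)-h(wb)$ to $\eta$. These contributions sum to zero along any closed walk. ∎

**Proposition 5.4.** *For every term order, the initial ideal of $J_{\mathcal G_p}$ has a minimal generator of degree at least $N/6$.*

*Proof.* Let $K$ be the class of $\nu_0\,o\,S\mu$ in $\mathcal R_p$. Here (5.7) and (5.8) never apply, and $\deg_\kappa=\deg_{S'}+\deg_{F'}$. Whenever (5.10) applies to $m\in K$, the monomial $\psi(m)$ is therefore divisible by $S$ or $F$. Lemma 5.1(2) then gives
$$\deg_Zm\in\{0,N\}.\tag{5.12}$$

Consider the closed walk
$$\nu_0\,o\,S\mu\ \leadsto\ \nu_0\,o'S\mu\ \leadsto\ \nu_0\,o'FZ^N\mu\ \leadsto\ \nu_0\,o\,FZ^N\mu\ \leadsto\ \nu_0\,o\,S\mu.$$
Its first and third parts each consist of a forward move of (5.9), a move of (5.10), and the corresponding backward move of (5.9). The second part is given by Lemma 5.1(1), and the fourth undoes the same moves. This walk is balanced, so it has a closed lift $\gamma$ in a class $\widehat K$ of $\mathcal G_p$.

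Let $B$ be the diamond of (5.10). For a walk in $\widehat K$, let $\eta$ be the net number of moves along $B$ made at monomials $m$ with $\deg_Z\varphi(m)=N$. This function is additive, and $\eta(\gamma)=-1$.

On any closed walk, the net number of all moves along $B$ is zero, because no other move changes $\deg_{o'}\circ\varphi$. By (5.12), a closed walk with $\eta\ne0$ must therefore visit both values $0$ and $N$ of $\deg_Z\circ\varphi$.

Let $D$ be the largest degree of a minimal generator of the initial ideal. Labels have degree at most three, so $\deg_Z\circ\varphi$ varies by at most $6D$ along a short walk. If $6D<N$, then $\eta$ vanishes on all short closed walks. Lemma 5.3 would give $\eta(\gamma)=0$, a contradiction. ∎

**Theorem 5.5.** *There is $c>0$ such that for all sufficiently large $n$ some three-layer DAG $\mathcal G$ on $n$ nodes has the following properties over every field. Its maxoid polytope is a parallelotope. Every maximal cone of $\mathcal F_{\mathcal G}$ contains at least $2^{2^{cn^2}}$ maximal Gröbner cones. Every Gröbner basis of $J_{\mathcal G}$ has an element of degree at least $2^{2^{cn^2}}$.*

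*Proof.* By Lemma 5.1 and Proposition 4.2, $\mathcal G_p$ has at most $Mp$ nodes for an absolute constant $M$, and its maxoid polytope is a parallelotope. Take $p=\lfloor n/M\rfloor$ and add isolated nodes. Every minimal generator of an initial ideal is a leading monomial in each Gröbner basis for that order. Since $N/6\ge2^{2^{p^2}}$, Propositions 5.2 and 5.4 give the result with $c=1/(2M^2)$. ∎

Together with Proposition 2.4, this proves the second theorem of the introduction. The constant $c$ obtained here is very small, while Proposition 2.4 shows only that $c\le1/2$. We do not know its best value.

## Appendix A. The Mayr–Meyer System and Dubé's Bound

The Mayr–Meyer system has levels $0,\dots,L$. Each level has fourteen variables $s,f,q_i,c_i,b_i$ with $1\le i\le4$; the $q_i$ of level $0$ are unused. The relations of level $0$ are
$$s\,c_i\rightleftharpoons f\,c_i\,b_i^2\qquad(1\le i\le4).$$
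Each higher level has the following ten relations, in which bars denote variables of the preceding level:
$$\begin{aligned}
s&\rightleftharpoons q_1\bar s\bar c_1, &\qquad q_1\bar f\bar c_1\bar b_1&\rightleftharpoons q_2\bar s\bar c_2,\\
q_2\bar f\bar c_2&\rightleftharpoons q_3\bar f\bar c_3, & q_3\bar s\bar c_3\bar b_1&\rightleftharpoons q_2\bar s\bar c_2\bar b_4,\\
q_3\bar s\bar c_3&\rightleftharpoons q_4\bar f\bar c_4\bar b_4, & q_4\bar s\bar c_4&\rightleftharpoons f,
\end{aligned}$$
$$q_2c_i\bar f\bar b_2\rightleftharpoons q_2c_ib_i\bar f\bar b_3\qquad(1\le i\le4).$$

**Theorem A.1** (Mayr and Meyer [11, Lemmas 6 and 8]). *Let $s,f,c_1,b_1$ be the variables of level $L$. The monomials which are equivalent to $sc_1$ and divisible by $s$ or $f$ are exactly $sc_1$ and $fc_1b_1^{N}$, where $N=2^{2^L}$.*

**Theorem A.2** (Dubé [6]). *Let an ideal in a polynomial ring in $m$ variables over a field be generated in degrees at most $d$. For every term order, the elements of its reduced Gröbner basis have degree at most $2(d^2/2+d)^{2^{m-1}}$.*
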